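# KL-Regularized Bellman Completeness: Exact Characterization and Polylogarithmic Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The logarithmic regret bound of Zhao et al. (2025) for KL-regularized reinforcement learning assumes a regularized form of Bellman completeness, in which a log-partition function replaces the maximum over actions. We ask which MDPs satisfy this assumption for a linear class, and whether it suffices for efficient learning. We show that the assumption does not depend on the regularization parameter $\eta$ and lies strictly between linear MDPs and ordinary linear Bellman completeness. For finite state spaces we characterize it exactly by factoring partition functions into irreducibles. In particular, when every state offers two distinct features, it coincides with the linear MDP assumption for almost every reference policy. For structured reference policies, including the uniform one, it is strictly weaker, and the usual bonuses can make the regression misspecified. We construct a bounded bonus that keeps the regression well specified, using an alternating sum of soft maxima at several temperatures. The resulting polynomial-time algorithm has regret $\widetilde{\mathcal O}(\eta d^3H^8)$ for $\eta\ge1$ under completeness alone, where $d$ is the dimension and $H$ is the horizon. The hidden factors are polylogarithmic in the number of episodes, the parameter norm and the inverse of the smallest reference probability.

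## 1 Introduction

This paper concerns online learning in Markov decision processes (MDPs) whose objective includes a KL penalty toward a reference policy, as in the post-training of language models. Zhao et al. (2025) showed that the penalty makes logarithmic regret possible. Their main structural assumption is that the value class is closed under the KL-regularized Bellman operator, which they treat as the counterpart of ordinary Bellman completeness.

There are two reasons to examine this assumption. First, it involves the reference policy and the parameter $\eta$, while ordinary completeness involves neither. Second, the analysis of their algorithm applies completeness to a fitted function *plus an exploration bonus*. That step is valid in linear MDPs, but it does not follow from the stated assumption (Example 4.3). We therefore ask:

> *Which MDPs are complete under the KL-regularized Bellman operator, and is this property alone enough for polylogarithmic regret in polynomial time?*

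We answer both parts for linear classes. Our contributions are as follows.

- **A characterization.** Completeness for one $\eta$ and an open set of parameters implies completeness for all $\eta$ and all parameters. For finite state spaces, factor each state's partition function into irreducibles and one exponential term. Completeness then holds exactly when the reward, the expected exponent and the expected multiplicity of every irreducible factor are linear in the features.
- **A bounded bonus with a linear backup.** Truncating a bonus generally destroys linearity. We obtain the effect of truncation from a linear combination of soft maxima at different temperatures. Under ordinary completeness, no function that saturates in this way need exist.
- **An efficient algorithm.** To our knowledge, we give the first polynomial-time algorithm with polylogarithmic KL-regularized regret under linear completeness alone. It allows stochastic transitions and arbitrary state spaces, and needs no coverage or reachability condition.

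## 2 Related Work

**Table 1.** Results for $d$-dimensional linear classes. Here $\epsilon$ is the target accuracy, $B$ bounds parameter norms, and $L$ is the logarithm of the inverse smallest reference probability. The first three rows concern the unregularized objective. The last row takes $\eta\ge1$.

| Work | Assumption | Guarantee | Polynomial time |
|---|---|---|---|
| Zanette et al. (2020) | ordinary completeness | $\sqrt T$ regret | no |
| Golowich & Moitra (2024) | ordinary completeness | $(Hd\lvert\mathcal A\rvert/\epsilon)^{\mathcal O(\lvert\mathcal A\rvert)}$ samples | for constant $\lvert\mathcal A\rvert$ |
| arXiv:2612.08768 | ordinary completeness | $\widetilde{\mathcal O}(H^{13}B^{10}d^{17}/\epsilon^2)$ samples | yes |
| Zhao et al. (2025) | KL-completeness and closure under bonuses | $\widetilde{\mathcal O}(\eta d^3H^3)$ regret | yes |
| **Theorem 5.1** | KL-completeness | $\widetilde{\mathcal O}(\eta d^3H^8L^8)$ regret | yes |

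**Theory of KL-regularized RL.** Tiapkin et al. (2023) obtained fast rates for regularized policy identification, and Zhao et al. (2025) obtained logarithmic regret. Their row in Table 1 uses the standard covering bound for elliptical bonuses. Later work treats misspecification (Hong et al., 2026) and sharp sample complexity (Liu, 2026). Ji et al. (2026) show that growth of order $\eta\log T$ is necessary even for multi-armed bandits, when $\eta$ exceeds a constant and $T$ is large. Foster et al. (2025) study the computational role of the reference policy. We know of no earlier characterization of regularized completeness.

**Linear Bellman completeness.** The work closest in technique is Golowich & Moitra (2024). From it we take the notion of a Bellman-linear function, the idea of building bonuses from randomly perturbed maxima, and the use of policy search by dynamic programming (PSDP; Bagnell et al., 2003). Mhammedi et al. (2026) treat deterministic transitions with many actions. The recent preprint arXiv:2612.08768 treats stochastic transitions. It covers a larger class of MDPs than ours, but its main theorem is a sample complexity bound for the unregularized objective.

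**Other tools.** We replay earlier policies as in Agarwal et al. (2020), and restart on finding a new direction as in Yin et al. (2022). Factorization of exponential sums goes back to Ritt (1927), and our proof that their logarithms are independent is a classical argument from differential algebra. Extrapolation in a smoothing parameter is also known (Bach, 2021). Here we use it to clip a function.

**Notation.** Let $\|x\|_\Sigma^2=x^\top\Sigma x$. For a function $u$ on a finite set, $\operatorname{osc}(u)=\max u-\min u$. The policy $\pi_{1:h}\oplus\pi'_{h+1:H}$ follows $\pi$ through step $h$ and $\pi'$ afterwards.

## 3 Background

### 3.1 KL-Regularized Reinforcement Learning

An MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, horizon $H$, transitions $\mathbb P_h$ and initial distribution $d_0$. Observed rewards lie in $[0,1]$ and have means $r_h(s,a)$. The known reference policy satisfies $\pi_{\mathrm{ref},h}(a|s)\ge e^{-L}$, where $L\ge1$. In particular $|\mathcal A|\le e^L$. The value of a Markov policy is

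$$V_h^\pi(s)=\mathbb E^\pi\Big[\sum_{l\ge h}\Big(r_l(s_l,a_l)-\eta^{-1}\mathrm{KL}\big(\pi_l(\cdot|s_l)\,\|\,\pi_{\mathrm{ref},l}(\cdot|s_l)\big)\Big)\,\Big|\,s_h=s\Big].$$

Let $J(\pi)=\mathbb E_{d_0}V_1^\pi$. A learner that uses $\pi^t$ in episode $t$ incurs $\mathrm{Regret}(T)=\sum_{t\le T}(J(\pi^*)-J(\pi^t))$.

At a fixed step and state, write $\mu=\pi_{\mathrm{ref},h}(\cdot|s)$. For $u:\mathcal A\to\mathbb R$ and $\tau>0$, define

$$S_\tau(u)=\tau^{-1}\log\mathbb E_\mu e^{\tau u},\qquad p_u(a)\propto\mu(a)e^{\eta u(a)}.$$

The function $S_\eta$ is convex with gradient $p_u$, and $S_\eta(u)=\langle p_u,u\rangle-\eta^{-1}\mathrm{KL}(p_u\|\mu)$. The optimal quantities satisfy $Q_h^*=r_h+\mathbb P_hV^*_{h+1}$, $V_h^*=S_\eta(Q_h^*)$ and $\pi_h^*=p_{Q_h^*}$. Following Zhao et al. (2025), we normalize so that $Q_h^*\in[0,1]$.

Telescoping $Q_l^*-V_l^*=\eta^{-1}\log(\pi_l^*/\pi_{\mathrm{ref},l})$ gives the exact form of their policy decomposition:

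$$V_h^*(s)-V_h^\pi(s)=\eta^{-1}\mathbb E^\pi\Big[\sum_{l\ge h}\mathrm{KL}\big(\pi_l(\cdot|s_l)\,\|\,\pi_l^*(\cdot|s_l)\big)\,\Big|\,s_h=s\Big].\tag{1}$$

### 3.2 Linear Function Approximation

The learner knows features $\phi_h(s,a)\in\mathbb R^d$ with $\|\phi_h\|_2\le1$. A function is *linear* at step $h$ if it equals $\langle\phi_h,\theta\rangle$ for some $\theta$. The learner also knows $B\ge1$ such that every linear function bounded by $1$ has a coefficient vector of norm at most $B$.

**Assumption 3.1 (KL-completeness).** The reward $r_H$ is linear. For each $h<H$ there is a nonempty open set $\Theta_{h+1}\subseteq\mathbb R^d$ such that $r_h+\mathbb P_h\big[S_\eta(\langle\phi_{h+1},\theta\rangle)\big]$ is linear for all $\theta\in\Theta_{h+1}$.

This follows from the assumptions of Zhao et al. (2025) for any linear class whose parameter sets have nonempty interior. *Ordinary completeness* requires that $r_h$ and $\mathbb P_h[\max_a\langle\phi_{h+1},\theta\rangle]$ be linear for all $\theta$. In a *linear MDP*, $r_h$ and $\mathbb P_hg$ are linear for every bounded $g$.

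**Definition 3.2 (Golowich & Moitra, 2024).** A bounded measurable $g:\mathcal S\to\mathbb R$ is *Bellman-linear* at step $h+1$ if $\mathbb P_hg$ is linear.

A function $G$ on $\mathcal S\times\mathcal A$ is linear if and only if it respects every finite linear relation among the features:

$$\textstyle\sum_ic_i\phi_h(s_i,a_i)=0\ \Longrightarrow\ \sum_ic_iG(s_i,a_i)=0.\tag{2}$$

Hence Bellman-linearity is preserved by linear combinations, bounded pointwise limits and averages of uniformly bounded families.

## 4 The Structure of KL-Complete MDPs

### 4.1 The Characterization and Its Consequences

Define the partition function

$$Z_{h,s}(\theta)=\sum_a\pi_{\mathrm{ref},h}(a|s)\,e^{\langle\phi_h(s,a),\theta\rangle}.$$

Suppose for the moment that $\mathcal S$ is finite. The features at step $h$ generate an additive group $\Gamma_h\cong\mathbb Z^n$. Let $\mathcal E_h$ be the ring of finite real combinations of the functions $e^{\langle\omega,\theta\rangle}$, $\omega\in\Gamma_h$. These functions are linearly independent, so $\mathcal E_h$ is a Laurent polynomial ring in $n$ variables. It therefore has unique factorization, and its units are the nonzero single terms.

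Since $Z_{h,s}>0$ on $\mathbb R^d$, its factors have no real zeros. Choose one representative $F$, with $F(0)=1$, of each irreducible factor that occurs. Each such $F$ is positive, and

$$Z_{h,s}(\theta)=e^{\langle y_h(s),\theta\rangle}\prod_FF(\theta)^{\nu_{h,F}(s)}\tag{3}$$

for unique vectors $y_h(s)$ and multiplicities $\nu_{h,F}(s)$.

**Theorem 4.1.** *For any state space, the following are equivalent.*

1. *Assumption 3.1 holds for some $\eta>0$.*
2. *Assumption 3.1 holds for every $\eta>0$, with every $\Theta_h=\mathbb R^d$.*
3. *All rewards are linear, and $s\mapsto\log Z_{h,s}(\theta)$ is Bellman-linear for all $h\ge2$ and $\theta\in\mathbb R^d$.*

*They imply ordinary completeness. If $\mathcal S$ is finite, they are also equivalent to:*

4. *All rewards are linear, and for all $h\ge2$ the coordinates of $y_h$ and all the multiplicities $\nu_{h,F}$ are Bellman-linear.*

Thus a KL-complete MDP behaves like a linear MDP whose states are the irreducible factors, together with a linear drift.

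**Corollary 4.2.** *Let $\mathcal S$ be finite, and suppose that at each step $h\ge2$ every state has two actions with different features. Outside a Lebesgue-null set of reference policies that depends only on the features, an MDP is KL-complete if and only if it is a linear MDP.*

The exceptional set can contain natural reference policies.

**Example 4.3 (KL-complete but not linear).** A state is a list $(c_1,\dots,c_N)$ of components, and an action makes one choice $a_i$ for each component. Let $\phi=N^{-1}\sum_i\varphi(c_i,a_i)$, and let the reference policy be uniform. Then $\log Z_s$ is a sum over components. The MDP is therefore KL-complete whenever the reward and the *expected empirical distribution* of the next components are linear in $\phi$. The joint law of the next components is otherwise unrestricted.

As a special case, take two types of components that never change, two choices, one-hot $\varphi\in\mathbb R^4$ and zero rewards. The transition matrix has rank $2^N$. For $N=2$, applying (2) to the action $(1,1)$ shows that every Bellman-linear $g$ satisfies

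$$2g(1,2)=g(1,1)+g(2,2).$$

Consider the elliptical bonus $\beta\|\phi\|_2$ with $\beta>0$. Its soft value is $\beta/\sqrt2$ at $(1,2)$ and strictly larger at the other two states. Its backup is therefore not linear.

**Example 4.4 (Complete but not KL-complete).** Let $H=2$, $\mathcal S=(0,1]$, $\mathcal A=\{0,1\}$ and $s_2=s_1$. Take zero rewards, $\phi_1(s,a)=s$ and $\phi_2(s,a)=as$. The Bellman-linear functions are exactly the multiples of $s$. Ordinary completeness holds because $\max_a as\theta=s\max(\theta,0)$.

KL-completeness would require $Z_{2,1}=Z_{2,1/2}^2$. The left side has two terms and the right side has three, so this fails for every reference policy with full support.

### 4.2 Proof Outline of Theorem 4.1

Each relation in (2) gives an identity among log-partition functions on an open set of parameters. Analytic continuation extends the identity to all $\theta$, and rescaling $\theta$ changes $\eta$. For finite $\mathcal S$, the logarithms of the irreducible factors are linearly independent modulo linear functions, so the identity must hold factor by factor. For a generic reference policy, no two states share a factor. Appendix A gives the details.

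## 5 Efficient Learning under KL-Completeness

### 5.1 The Proposed Algorithm and Result

**A clipped soft maximum.** For an integer $m\ge2$ and $k=1,\dots,m$, set

$$\vartheta_k=\frac{(2k-1)\pi}{4m},\qquad t_k=\sin^2\vartheta_k,\qquad c_k=\frac{(-1)^{k-1}}m\cot\vartheta_k.$$

For $K>0$, define

$$\Phi_K(u)=S_\eta(u)-\sum_{k=1}^mc_k\,S_{t_k/(t_1K)}(u).\tag{4}$$

This function is almost equal to $S_\eta(u)-\mathbb E_\mu u$ when $\operatorname{osc}(u)$ is small, and it is bounded over all $u$ (Lemma 5.3).

**Parameters.** The bonus uses

$$R=1+L/\eta,\qquad m=\lceil\log_2(40RHT)\rceil,\qquad C=31HLR,$$

$$K'=24m^2C,\qquad K=1000m^2LC,\qquad \alpha=R/K,\qquad \sigma=2C/\alpha.$$

Data collection uses

$$\lambda=\frac1{32B^2},\qquad M=\lceil d\log_2(1+T/\lambda)\rceil,\qquad \iota=\log\frac{4dHT^2}\delta,\qquad \kappa=100M\iota.$$

**The action rule.** A pair $(\hat\theta,\Sigma)$ defines the following rule at step $h$ and state $s$. All randomness is drawn afresh at each use.

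1. Draw $\xi\sim\mathcal N(0,\sigma^2\Sigma^{-1})$. Put $f=\langle\phi_h(s,\cdot),\hat\theta\rangle$ and $x=\langle\phi_h(s,\cdot),\xi\rangle$.
2. Set $\zeta=0$ with probability $1-\alpha$. Otherwise draw $\zeta$ uniformly from $[-1,1]$.
3. Play $a\sim p_{f+\zeta x}$ and record the reward correction

$$\chi=-\eta^{-1}\mathrm{KL}(p_{f+\zeta x}\|\mu)+10\alpha\psi,\qquad \psi=\Phi_K(f+x)+\Phi_K(f-x)-2\Phi_{K'}(f).\tag{5}$$

**Algorithm 1: KL-regularized PSDP with clipped bonuses**

Initialize $\Sigma_h=\lambda I$ and an empty list $\mathcal L_h$ for each $h$. Repeat the following *pass*, stopping once $T$ episodes have been played.

1. For $h=H,\dots,1$:
   - For each $(\pi_{1:h},n)\in\mathcal L_h$, call $\mathrm{Run}(\pi_{1:h}\oplus\hat\pi_{h+1:H},\,n,\,h)$.
   - Label each of these episodes by $Y=r_h+\sum_{l>h}(r_l+\chi_l)$, using the observed rewards.
   - Using only these episodes, set $\hat\Sigma_h=\kappa\lambda I+\sum\phi_h\phi_h^\top$ and $\hat\theta_h=\hat\Sigma_h^{-1}\sum\phi_hY$.
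   - Let $\hat\pi_h$ be the rule defined by $(\hat\theta_h,\Sigma_h)$.
2. Call $\mathrm{Run}(\hat\pi,\infty,0)$.

**Subroutine $\mathrm{Run}(\pi,n,h)$.** Play $\pi$ for at most $n$ episodes. For each $l>h$, maintain the sum over this call

$$X_l=\sum\frac{\phi_l\phi_l^\top}{\max\{1,\|\phi_l\|^2_{\Sigma_l^{-1}}\}}.$$

If after $i$ episodes some $l>h$ has $\operatorname{tr}(\Sigma_l^{-1}X_l)\ge\kappa$, pick one such $l$. Append $(\pi_{1:l},i)$ to $\mathcal L_l$, add $X_l/\kappa$ to $\Sigma_l$, and start a new pass. Stored policies keep the parameters with which they were created.

**Theorem 5.1.** *Under Assumption 3.1, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Regret}(T)=\mathcal O\Big(\eta\,(1+L/\eta)^2\,d^3H^8L^6\,\log^8\frac{2dHBRT}{\delta}\Big).$$

*It uses $TH|\mathcal A|\cdot\mathrm{poly}(d,m)$ operations, counting elementary functions and scalar random draws at unit cost.*

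**Remark 5.2.** The exponents of $d$ and, for $\eta\ge1$, of $\eta$ match those that Zhao et al. (2025) obtain for linear MDPs. The exponent of $H$ is larger. Apart from the feature of the played action, the algorithm needs only $\log Z$, its gradient and Gibbs samples. These factorize in Example 4.3, so both time and regret are polynomial in $N$, although there are exponentially many actions.

### 5.2 Proof Outline of Theorem 5.1

**Review of Previous Approaches.** Zhao et al. (2025) add an uncertainty bonus to every action. Example 4.3 shows that this can make the next regression misspecified. A natural replacement is the second difference

$$D(x)=S_\eta(f+x)+S_\eta(f-x)-2S_\eta(f),\tag{6}$$

which is nonnegative and Bellman-linear. However, $D$ grows with the confidence radius, and the radius grows with the size of the later bonuses. The resulting bounds are exponential in $H$. The usual remedy is truncation, which need not preserve linearity. In Example 4.4, no nonzero Bellman-linear function saturates at all.

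**Our Analysis.** By Theorem 4.1, soft maxima at *every* temperature are Bellman-linear. We use this in four parts, with full proofs in Appendices B and C.

**Part I: Clipping by Extrapolation.** The weights $c_k$ extrapolate $S_\tau(u)$ to $\tau=0$, where it equals $\mathbb E_\mu u$. When $u$ has large oscillation, the sum instead stays within a bounded distance of $\max u$. The alternating signs control the transition between these regimes.

**Lemma 5.3.** *For all $K>0$, $m\ge2$ and $u,f,x:\mathcal A\to\mathbb R$:*

- *(a) $-L/\eta\le\Phi_K(u)\le\frac43\min\{\operatorname{osc}(u),LK\}$.*
- *(b) If $\operatorname{osc}(u)\le K/(8m^2)$, then $|\Phi_K(u)-S_\eta(u)+\mathbb E_\mu u|\le2^{-m}K$.*
- *(c) $\Phi_K(f+x)+\Phi_K(f-x)\ge\rho/2-2L/\eta$, where $\rho=\min\{(\operatorname{osc}(x)-2\operatorname{osc}(f))_+,K\}$.*

**Part II: A Second-Order Bonus.** At a fixed state, average over $(\xi,\zeta)$ and define

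$$\bar p=\mathbb E\,p_{f+\zeta x},\qquad k=\eta^{-1}\mathbb E\,\mathrm{KL}(p_{f+\zeta x}\|\mu),\qquad b=10\alpha\,\mathbb E\psi.$$

Let $\gamma=40R2^{-m}\le1/(HT)$. The bonus $b$ covers the loss of the rule up to level $R$, and is bounded by the rule's own *squared* uncertainty.

**Lemma 5.4.** *Suppose $q=\langle\phi,\theta\rangle$ satisfies $|q|\le C$ and $\|\hat\theta-\theta\|_\Sigma\le C$. Then*

$$\min\{R,\ S_\eta(q)-\langle\bar p,q\rangle+k\}-\gamma\ \le\ b\ \le\ 80\eta\sigma^2\,\mathbb E_{a\sim\bar p}\min\{1,\|\phi(a)\|^2_{\Sigma^{-1}}\}+\gamma.$$

**Part III: Optimism with Linear Targets.** Within a pass, let $k_h$ and $b_h$ be the above functions of the state for the rule $\hat\pi_h$. Define $\tilde V_{H+1}=0$ and

$$\tilde Q_h=r_h+\mathbb P_h\tilde V_{h+1},\qquad \tilde V_h=\langle\hat\pi_h,\tilde Q_h\rangle-k_h+b_h.$$

Thus $\tilde Q_h$ is the conditional mean of the label $Y$.

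**Lemma 5.5.** *We have $|Y|\le C$ and $\tilde Q_h=\langle\phi_h,\theta_h\rangle$ with $\|\theta_h\|_2\le BC$. If $\|\hat\theta_l-\theta_l\|_{\Sigma_l}\le C$ for all $l\ge h$, then for every $s$,*

$$V_h^*(s)-V_h^{\hat\pi}(s)\le80\eta\sigma^2\,\mathbb E^{\hat\pi}\Big[\sum_{l\ge h}\min\{1,\|\phi_l\|^2_{\Sigma_l^{-1}}\}\,\Big|\,s_h=s\Big]+\frac2T.$$

**Part IV: Cost of Replay.** Replaying the lists makes the regressions accurate enough for Lemma 5.5. Each call stops before it accumulates much squared uncertainty. A stored policy is assembled from at most $H$ pieces, and by (1) their costs add. A determinant argument bounds the number of calls by $(HM+1)^2$.

## 6 Conclusion

For linear classes, KL-regularized Bellman completeness does not depend on the temperature. On finite state spaces it is determined by how partition functions factor. Access to all temperatures yields bounded bonuses with linear backups, and hence polylogarithmic regret in polynomial time.

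We do not claim that the exponents in Theorem 5.1 are optimal. The proofs use exact completeness through analytic continuation, and we leave approximate completeness open.

## A Proofs for the Structure of KL-Complete MDPs

**Lemma A.1.** *Let $F$ range over the representatives in (3). If $\langle y,\theta\rangle+\sum_Fa_F\log F(\theta)=0$ for all $\theta\in\mathbb R^d$, with $y\in\mathbb R^d$ and real $a_F$, then $y=0$ and every $a_F=0$.*

*Proof.* Since $\Gamma_h$ is countable, there is $v\in\mathbb R^d$ such that $\omega\mapsto\langle v,\omega\rangle$ is injective on $\Gamma_h$. The directional derivative $\partial_v$ maps $\mathcal E_h$ into itself. Differentiate the identity along $v$ and multiply by the product of all the factors. This gives the following identity in $\mathcal E_h$:

$$\langle y,v\rangle\prod_FF+\sum_Fa_F\,\partial_vF\prod_{F'\ne F}F'=0.$$

Suppose $a_F\ne0$. Since $F$ is prime and divides no other representative, $\partial_vF=FG$ for some $G\in\mathcal E_h$. As $F$ has at least two terms, $\partial_vF\ne0$, so $G\ne0$.

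Order the exponents by $\langle v,\cdot\rangle$. Highest exponents add under multiplication, as do lowest exponents. Every exponent of $\partial_vF$ is an exponent of $F$. Hence the highest exponent of $G$ is at most $0$ and its lowest is at least $0$, so $G$ is constant.

It follows that $\langle v,\omega\rangle=G$ for every exponent $\omega$ of $F$, which contradicts injectivity. Thus every $a_F=0$, and then $y=0$. ∎

*Proof of Theorem 4.1.* We have $S_\eta(\langle\phi_h(s,\cdot),\theta\rangle)=\eta^{-1}\log Z_{h,s}(\eta\theta)$, so statement 3 implies 2. Clearly 2 implies 1.

Assume statement 1. Fix $h<H$ and a relation $\sum_ic_i\phi_h(s_i,a_i)=0$, and put

$$G(\theta)=\sum_ic_i\Big(\eta\,r_h(s_i,a_i)+\mathbb E_{s'\sim\mathbb P_h(\cdot|s_i,a_i)}\log Z_{h+1,s'}(\theta)\Big).$$

For real $\theta,\theta'$ with $\|\theta'\|_2<1$,

$$e^{-\|\theta\|_2}\cos1\le\operatorname{Re}Z_{h+1,s'}(\theta+\mathrm i\theta')\le|Z_{h+1,s'}(\theta+\mathrm i\theta')|\le e^{\|\theta\|_2}.$$

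The principal logarithm of $Z_{h+1,s'}$ is therefore holomorphic on this tube and locally bounded, uniformly in $s'$. Hence $G$ is real analytic on $\mathbb R^d$. It vanishes on the open set $\eta\Theta_{h+1}$, so it vanishes everywhere.

Taking $\theta=0$ shows that $r_h$ satisfies (2). Subtracting the reward term gives statement 3. Ordinary completeness follows because $\max_a\langle\phi_h(s,a),\theta\rangle$ is the bounded pointwise limit of $\tau^{-1}\log Z_{h,s}(\tau\theta)$ as $\tau\to\infty$.

Now let $\mathcal S$ be finite. Taking logarithms in (3) shows that 4 implies 3. Conversely, assume 3 and substitute (3) into $G\equiv0$:

$$\Big\langle\sum_ic_i(\mathbb P_hy_{h+1})(s_i,a_i),\theta\Big\rangle+\sum_F\Big(\sum_ic_i(\mathbb P_h\nu_{h+1,F})(s_i,a_i)\Big)\log F(\theta)=0.$$

By Lemma A.1, every coefficient vanishes. Criterion (2) gives statement 4. ∎

*Proof of Corollary 4.2.* The ring $\mathcal E_h$ does not depend on the reference policy. Fix states $s\ne s'$ and the reference distribution at $s'$. For each of the finitely many irreducible factors $F$ of $Z_{h,s'}$, consider

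$$\Big\{w\in\mathbb R^{\mathcal A}:\ F\text{ divides }\sum_aw_ae^{\langle\phi_h(s,a),\theta\rangle}\Big\}.$$

This is a linear subspace. It is proper because $F$ divides no unit, so it meets the probability simplex in a null set.

The pairs of reference distributions for which $Z_{h,s}$ and $Z_{h,s'}$ share a non-unit factor form a semialgebraic set, because the degrees of possible factors are bounded. That set is therefore measurable, and it is null by Fubini's theorem. Thus, outside a null set, the partition functions at each step are pairwise coprime.

Each $Z_{h,s}$ has at least two terms, so it has an irreducible factor $F$. By coprimality, $\nu_{h,F}$ is a positive multiple of the indicator of $s$. If the MDP is KL-complete, statement 4 shows that $\mathbb P_{h-1}(s|\cdot,\cdot)$ is linear for every $s$. The converse is immediate. ∎

## B Proofs for Efficient Learning

We use the inequalities $L/\eta\le R\le C$ and $\sigma=62HLK$. Parts (a) and (c) of Lemma 5.3 give, for all $f$ and $x$,

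$$\frac\rho2-\frac K{10}\le\frac\rho2-2R-\frac83LK'\le\psi\le\frac83LK+2R\le3LK.\tag{7}$$

In particular $|10\alpha\psi|\le30LR$.

The function $D$ in (6) is convex, even and zero at the origin. Monotonicity of $S_\eta$ and the bounds $\max u-L/\eta\le S_\eta(u)\le\max u$ give

$$\operatorname{osc}(x)-2\operatorname{osc}(f)-2R\le D(x)\le\operatorname{osc}(x).\tag{8}$$

### B.1 The Bonus at a Single State

**Lemma B.1.** *If $\operatorname{osc}(f)\le3C$, then for every $x$,*

$$\tfrac{10}3\alpha\min\{D(x),K\}-\gamma\le10\alpha\psi\le40\alpha D(x)+\gamma.$$

*Proof.* Suppose first that $\operatorname{osc}(x)\le100C$. Then $\operatorname{osc}(f\pm x)\le103C\le K/(8m^2)$ and $\operatorname{osc}(f)\le K'/(8m^2)$. Lemma 5.3(b) applies to all three terms of $\psi$, and the means under $\mu$ cancel. Hence $|\psi-D(x)|\le4K2^{-m}=\gamma/(10\alpha)$. This suffices because $D\ge0$.

Now suppose $\operatorname{osc}(x)>100C$. By parts (a) and (c) of Lemma 5.3 and by (8),

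$$\psi\ge\tfrac12\min\{\operatorname{osc}(x)-6C,K\}-2R-8C\ge\tfrac12\min\{\operatorname{osc}(x),K\}-13C\ge\tfrac13\min\{D(x),K\}.$$

Also $\psi\le\frac83(\operatorname{osc}(x)+3C)+2R\le3\operatorname{osc}(x)$, while $D(x)\ge\operatorname{osc}(x)-8C\ge\frac34\operatorname{osc}(x)$. So $\psi\le4D(x)$. ∎

*Proof of Lemma 5.4.* Write $S=S_\eta$ and $e=q-f$. Let

$$\Delta=\max_{a,a'}\|\phi(a)-\phi(a')\|_{\Sigma^{-1}},\qquad w=\max_a\|\phi(a)\|_{\Sigma^{-1}}.$$

The hypotheses give $\operatorname{osc}(f)\le2C+C\Delta$. A pair of actions attaining $\Delta$ shows that $\operatorname{osc}(x)\ge\sigma\Delta|G|$ for a standard normal $G$. We use $\Pr(|G|\ge1/2)\ge0.6$ and $\mathbb E|G|\ge0.79$.

**Lower bound when $\Delta>1$.** With probability at least $0.6$,

$$\operatorname{osc}(x)-2\operatorname{osc}(f)\ge(\sigma/2-6C)\Delta\ge K.$$

By (7), $\mathbb E\psi\ge0.3K-0.1K$. Hence $b\ge2\alpha K=2R$.

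**Lower bound when $\Delta\le1$.** Here $\operatorname{osc}(f)\le3C$. Lemma B.1 gives

$$b\ge\tfrac{10}3\alpha\Psi-\gamma,\qquad\text{where }\Psi=\mathbb E\min\{D(x),K\}.$$

Since $\|\theta-\hat\theta\|_\Sigma\le C$, we have $(2/\alpha)^2(\theta-\hat\theta)(\theta-\hat\theta)^\top\preceq\sigma^2\Sigma^{-1}$. So $x$ has the law of $2G'e/\alpha+x'$, where $G'$ is standard normal and $x'$ is an independent centered Gaussian vector. When $|G'|\ge1/2$, convexity and evenness give

$$D(2G'e/\alpha+x')+D(2G'e/\alpha-x')\ge2D(2G'e/\alpha)\ge2D(e)/\alpha.$$

The law of $x'$ is symmetric, and $\min\{\cdot,K\}$ is subadditive on $[0,\infty)$. Therefore

$$\Psi\ge0.3\min\{2D(e)/\alpha,\ K\}.$$

If this minimum equals $K$, then $b\ge R-\gamma$ and we are done. Otherwise $D(e)\le\frac53\alpha\Psi$, and we bound the loss of the rule.

Put $g(\zeta)=S(f+\zeta x)$ and $p=p_{f+\zeta x}$, so that $g'(\zeta)=\langle p,x\rangle$. The loss of $p$ is

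$$\ell(\zeta):=S(q)-\langle p,q\rangle+\eta^{-1}\mathrm{KL}(p\|\mu)=S(f+e)-g(\zeta)+\langle p,\zeta x-e\rangle.$$

Convexity gives $S(f-e)\ge g(\zeta)-\langle p,e+\zeta x\rangle$. Substituting,

$$\ell(\zeta)\le D(e)+2\big(g(0)-g(\zeta)\big)+2\zeta g'(\zeta).$$

In particular $\ell(0)\le D(e)$.

Now let $\zeta$ be uniform on $[-1,1]$, and let $\bar g\ge g(0)$ be the mean of $g(\zeta)$. By integration by parts, the mean of $2\zeta g'(\zeta)$ is $g(1)+g(-1)-2\bar g\le D(x)$. Moreover, $\ell(\zeta)\le2C+R\le K$ always. So the mean of $\ell(\zeta)$ is at most $D(e)+\min\{D(x),K\}$.

Averaging over the whole rule,

$$S(q)-\langle\bar p,q\rangle+k\le D(e)+\alpha\Psi\le\tfrac83\alpha\Psi\le b+\gamma.$$

**Upper bound.** Define

$$\tilde p=\int_0^1\mathbb E\,p_{f+\zeta x}\,d\zeta,\qquad v=\mathbb E_{\tilde p}\|\phi\|^2_{\Sigma^{-1}},\qquad U=\mathbb E_{\bar p}\min\{1,\|\phi\|^2_{\Sigma^{-1}}\}.$$

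Since the law of $x$ is symmetric, $\bar p\ge\alpha\tilde p$ and

$$\mathbb ED(x)=2\int_0^1\mathbb E\langle p_{f+\zeta x},x\rangle\,d\zeta.\tag{9}$$

*Case $w\le1/2$.* Gaussian integration by parts gives

$$\mathbb E\langle p_{f+\zeta x},x\rangle=\zeta\eta\sigma^2\,\mathbb E\operatorname{tr}\big(\Sigma^{-1}\operatorname{Cov}_{p_{f+\zeta x}}(\phi)\big).$$

Hence $\mathbb ED(x)\le2\eta\sigma^2v$. Here $\Delta\le1$ and $\alpha v\le U$, so Lemma B.1 yields $b\le80\eta\sigma^2U+\gamma$.

*Case $w>1/2$.* We claim that $v\ge w^2/(384L)$. If $\Delta\le w/2$, every feature has $\Sigma^{-1}$-norm at least $w/2$, and the claim holds. Otherwise $\Delta>w/2>1/4$, and (8) gives

$$\mathbb ED(x)\ge(0.79\sigma-26C)\Delta\ge\sigma\Delta/2.$$

Write $x(a)=\sigma\|\phi(a)\|_{\Sigma^{-1}}G_a$ with each $G_a$ standard normal. Since $\mathbb Ee^{G_a^2/4}=\sqrt2$, Jensen's inequality gives $\mathbb E\max_aG_a^2\le4\log(\sqrt2|\mathcal A|)\le6L$. Applying Cauchy–Schwarz in (9) gives $\mathbb ED(x)\le2\sigma\sqrt{6Lv}$. So $v\ge\Delta^2/(96L)$, which proves the claim.

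For $0\le z\le w$ we have $\min\{1,z^2\}\ge z^2/(4w^2)$. Hence $U\ge\alpha/(1536L)$. Using $\sigma\alpha=2C$ and $\eta\sigma\ge10\eta R\ge10L$, we conclude that

$$80\eta\sigma^2U\ge C\ge30LR\ge b.\qquad∎$$

### B.2 Linearity and Optimism

*Proof of Lemma 5.5.* KL divergences to $\mu$ lie in $[0,L]$. With (7), this gives $|r_l+\chi_l|\le31LR$. Hence $|Y|\le C$ and $|\tilde Q_h|\le C$.

We prove linearity by backward induction, starting from $\tilde Q_H=r_H$. By Theorem 4.1, $\log Z_{h,s}(\theta)$ is Bellman-linear for every $\theta$. So is each coordinate of its gradient, being a bounded pointwise limit of difference quotients.

Suppose $\tilde Q_h=\langle\phi_h,\theta_h\rangle$ with $h\ge2$. Fix $(\xi,\zeta)$ and put $\theta'=\eta(\hat\theta_h+\zeta\xi)$. Then

$$\langle p_{f+\zeta x},\tilde Q_h\rangle=\langle\nabla\log Z_{h,s}(\theta'),\theta_h\rangle,$$

$$\mathrm{KL}(p_{f+\zeta x}\|\mu)=\langle\nabla\log Z_{h,s}(\theta'),\theta'\rangle-\log Z_{h,s}(\theta').$$

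By (4), $\psi$ is a linear combination of log-partition functions whose coefficients and arguments do not depend on $s$. These three functions of $s$ are Bellman-linear and bounded uniformly in $(\xi,\zeta)$. Averaging shows that $\tilde V_h$ is Bellman-linear, so $\tilde Q_{h-1}$ is linear. The norm bound follows from the definition of $B$.

Next we show by backward induction that

$$\tilde V_l\ge V_l^*-(H-l+1)\gamma\qquad\text{for }l\ge h.$$

The induction hypothesis gives $\tilde Q_l\ge Q_l^*-(H-l)\gamma$. Apply the lower bound of Lemma 5.4 with $q=\tilde Q_l(s,\cdot)$. If the minimum is its second term, then $\tilde V_l(s)\ge S_\eta(q)-\gamma$, which suffices. Otherwise $b_l(s)\ge R-\gamma$, and $Q_l^*\ge0$ gives

$$\tilde V_l(s)\ge-(H-l)\gamma-L/\eta+R-\gamma=1-(H-l+1)\gamma.$$

This suffices because $V_l^*\le1$.

Finally, convexity of KL gives $k_l\ge\eta^{-1}\mathrm{KL}(\hat\pi_l\|\pi_{\mathrm{ref},l})$. Therefore $\tilde V_h-V_h^{\hat\pi}\le\mathbb E^{\hat\pi}\sum_{l\ge h}b_l(s_l)$. The upper bound of Lemma 5.4 and $2H\gamma\le2/T$ finish the proof. ∎

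### B.3 Confidence Bounds and Regret

Given the history before a call of Run, its episodes form an initial segment of an i.i.d. sequence. For each call $\mathrm{Run}(\pi,n,h)$ and each length $i\le T$, apply Lemma D.1 to the following truncated outer products:

- those at each step $l>h$, truncated with the current $\Sigma_l$;
- those at step $h$, if $h\ge1$, truncated with the value that $\Sigma_h$ had just before the replayed entry was created.

In both cases the summands are dominated by the truncating matrix. Also apply Lemma D.2 to the data of each regression. This is valid because $\theta_h$ is determined before those data are collected, $|Y|\le C$, and the lemma is uniform in time.

There are at most $T$ calls and $HT$ regressions. So all these conclusions hold on an event $\mathcal G$ of probability at least $1-(2dHT^2+HT)e^{-\iota}\ge1-\delta$.

**Lemma B.2.** *Every list has at most $M$ entries. On $\mathcal G$, every completed regression satisfies $\|\hat\theta_h-\theta_h\|_{\Sigma_h}\le C$.*

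*Proof.* An update multiplies $\det\Sigma_h$ by at least $1+\operatorname{tr}(\Sigma_h^{-1}X_h)/\kappa\ge2$. Since $\lambda I\preceq\Sigma_h\preceq(\lambda+T)I$, there are at most $M$ updates.

Consider the $j$-th entry $(\pi^j,n_j)$ of $\mathcal L_h$. Let $X^j$ be the truncated sum that created it, and let $\bar X^j$ be the mean of one summand. Let $P^j$ be the untruncated sum of $\phi_h\phi_h^\top$ in its current replay.

The original call and the replay have the same law of $(s_h,a_h)$ in each episode. Truncation only decreases outer products, and $\Sigma_h$ only increases over time. So on $\mathcal G$,

$$X^j\preceq2n_j\bar X^j+\iota\Sigma_h\preceq4P^j+5\iota\Sigma_h.$$

Summing over the entries,

$$\Sigma_h=\lambda I+\frac1\kappa\sum_jX^j\preceq\lambda I+\frac4\kappa\sum_jP^j+\frac1{20}\Sigma_h.$$

Hence $\Sigma_h\preceq(8/\kappa)\hat\Sigma_h$. The ridge error decomposition and Lemma D.2 now give

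$$\|\hat\theta_h-\theta_h\|_{\Sigma_h}\le\sqrt{8/\kappa}\,\Big(\sqrt{\kappa\lambda}\,BC+C\sqrt{M+2\iota}\Big)\le\frac C2+\sqrt{0.24}\,C\le C.\qquad∎$$

*Proof of Theorem 5.1.* Work on $\mathcal G$. Define the prefix cost

$$G_h(\pi)=\eta^{-1}\mathbb E^\pi\sum_{l\le h}\mathrm{KL}\big(\pi_l(\cdot|s_l)\,\|\,\pi_l^*(\cdot|s_l)\big).$$

It depends only on $\pi_{1:h}$ and is nondecreasing in $h$. We have $G_0=0$, and $G_H(\pi)=J(\pi^*)-J(\pi)$ by (1).

Consider a call $\mathrm{Run}(\pi,n,h)$ that plays $i$ episodes. For $l>h$, the stopping rule gives $\operatorname{tr}(\Sigma_l^{-1}X_l)\le\kappa+1$. Taking traces against $\Sigma_l^{-1}$ in Lemma D.1 gives

$$i\,\mathbb E^\pi\min\{1,\|\phi_l\|^2_{\Sigma_l^{-1}}\}\le2(\kappa+1)+2d\iota\le3\kappa.$$

After step $h$, the policy follows $\hat\pi$, whose regressions were completed in the current pass. By (1) and Lemmas 5.5 and B.2,

$$i\big(G_H(\pi)-G_h(\pi)\big)\le240\eta\sigma^2H\kappa+2\le\varrho,\qquad\text{where }\varrho=250\eta\sigma^2H\kappa.\tag{10}$$

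We claim that every entry $(\pi_{1:l},n)\in\mathcal L_l$ satisfies $nG_l(\pi)\le l\varrho$. Use induction on the order in which entries are created. A call with index $h$ has $iG_h(\pi)\le h\varrho$. This is trivial for $h=0$, and otherwise follows from $i\le n$ and the induction hypothesis. By (10), $iG_H(\pi)\le(h+1)\varrho$. Any entry created by this call belongs to a step $l\ge h+1$, which proves the claim.

Every call therefore has regret at most $(H+1)\varrho$. There are at most $HM+1$ passes, each with at most $HM+1$ calls. Since $\sigma=\mathcal O(m^2H^2L^3R)$,

$$\mathrm{Regret}(T)\le(HM+1)^2(H+1)\varrho=\mathcal O\big(\eta R^2H^8L^6m^4M^3\iota\big).$$

This is the stated bound.

Each step of an episode evaluates $\mathcal O(m)$ soft maxima and performs $\mathrm{poly}(d)$ matrix operations. There are at most $HT$ regressions, and each episode enters at most one of them. The running time follows. ∎

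## C Proof of the Clipping Lemma

*Proof of Lemma 5.3.* **The weights.** The numbers $1-2t_k=\cos2\vartheta_k$ are the zeros of the Chebyshev polynomial $T_m$. At these points $T_m'=(-1)^{k-1}m/\sin2\vartheta_k$. The Lagrange weight of $t_k$ for evaluation at $t=0$ is thus

$$\frac{T_m(1)}{(1-\cos2\vartheta_k)\,T_m'(\cos2\vartheta_k)}=c_k.$$

Consequently $\sum_kc_k=1$, and $\sum_kc_kt_k^j=0$ for $1\le j<m$.

The weights alternate in sign and decrease in magnitude, so $c_1\ge1$. Since $\cot\vartheta\le1/\vartheta$, we have $c_1\le4/\pi<4/3$. Since $\tan3\vartheta_1\ge3\tan\vartheta_1$, we have $|c_2|\le c_1/3$. Finally, $1/(4m^2)\le t_1\le0.62/m^2$.

**Part (a).** Let $W_\tau(u)=\max u-S_\tau(u)$. This quantity is nonincreasing in $\tau$ and lies in $[0,\min\{\operatorname{osc}(u),L/\tau\}]$. With $\tau_k=t_k/(t_1K)$,

$$\Phi_K(u)=\sum_kc_kW_{\tau_k}(u)-W_\eta(u).$$

The $\tau_k$ increase from $\tau_1=1/K$, so the terms of the sum alternate and have nonincreasing magnitudes. The sum therefore lies between the sum of its first two terms and its first term. Hence

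$$\tfrac23W_{1/K}(u)-L/\eta\le\Phi_K(u)\le\tfrac43W_{1/K}(u).\tag{11}$$

This proves (a).

**Part (b).** Let $\bar u=u-\mathbb E_\mu u$, so that $|\bar u|\le K/(8m^2)\le t_1K/2$. For complex $z$ with $|z|\le2$, define

$$\Xi(z)=\frac{t_1K}z\log\mathbb E_\mu e^{z\bar u/(t_1K)}.$$

The exponent has mean zero and modulus at most $1$. The expectation is therefore within $e-2$ of $1$, and its principal logarithm has modulus at most $-\log(3-e)<2$. So $\Xi$ is holomorphic, $\Xi(0)=0$, and $|\Xi|\le t_1K$ on $|z|=2$.

By Cauchy's estimate, the $j$-th Taylor coefficient of $\Xi$ has modulus at most $t_1K2^{-j}$. We have $S_{\tau_k}(u)=\mathbb E_\mu u+\Xi(t_k)$, and the weights annihilate the powers $1,\dots,m-1$. Thus

$$\Big|\sum_kc_kS_{\tau_k}(u)-\mathbb E_\mu u\Big|\le\frac{4m}3\cdot2t_1K2^{-m}\le2^{-m}K.$$

**Part (c).** Let $u_\pm=f\pm x$ and $g_\pm=\max u_\pm-u_\pm\ge0$. At every action, $g_++g_-\ge\operatorname{osc}(x)-2\operatorname{osc}(f)$, and hence $g_++g_-\ge\rho$.

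Put $\tau=1/K$. Since $e^{-a}+e^{-b}\le1+e^{-a-b}$ for $a,b\ge0$,

$$e^{-\tau W_\tau(u_+)}+e^{-\tau W_\tau(u_-)}=\mathbb E_\mu\big[e^{-\tau g_+}+e^{-\tau g_-}\big]\le1+e^{-\tau\rho}.$$

The arithmetic–geometric mean inequality, the bound $\log\cosh z\le z^2/2$ and $\tau\rho\le1$ give

$$W_\tau(u_+)+W_\tau(u_-)\ge\rho-\frac2\tau\log\cosh\frac{\tau\rho}2\ge\rho-\frac{\tau\rho^2}4\ge\frac34\rho.$$

Combining this with (11) proves (c). ∎

## D Auxiliary Lemmas

**Lemma D.1.** *Let $A_1,\dots,A_n$ be i.i.d. symmetric $d\times d$ matrices with mean $\bar A$ and $0\preceq A_i\preceq\Sigma$, where $\Sigma\succ0$ is fixed. With probability at least $1-2de^{-\iota}$,*

$$\sum_iA_i\preceq2n\bar A+\iota\Sigma\qquad\text{and}\qquad n\bar A\preceq2\sum_iA_i+2\iota\Sigma.$$

*Proof.* After conjugating by $\Sigma^{-1/2}$, we may take $\Sigma=I$. Corollary 3.3 of Tropp (2012) states that $\mathbb E\operatorname{tr}e^{P+A}\le\operatorname{tr}e^{P+\log\mathbb Ee^A}$ for fixed symmetric $P$ and random symmetric $A$. Since $0\preceq A_i\preceq I$,

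$$\log\mathbb Ee^{A_i}\preceq(e-1)\bar A\preceq2\bar A,\qquad\log\mathbb Ee^{-A_i}\preceq-(1-e^{-1})\bar A\preceq-\bar A/2.$$

Iterating the corollary shows that both $\mathbb E\operatorname{tr}\exp(\sum_iA_i-2n\bar A)$ and $\mathbb E\operatorname{tr}\exp(n\bar A/2-\sum_iA_i)$ are at most $d$. Markov's inequality finishes the proof. ∎

**Lemma D.2 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $\phi_i\in\mathbb R^d$ be predictable, and let $\varepsilon_i$ be adapted, conditionally centered and conditionally $C$-sub-Gaussian. Let $V_n=\lambda'I+\sum_{i\le n}\phi_i\phi_i^\top$ with $\lambda'>0$. With probability at least $1-e^{-\iota}$, for all $n$,*

$$\Big\|\sum_{i\le n}\phi_i\varepsilon_i\Big\|^2_{V_n^{-1}}\le C^2\big(\log\det(V_n/\lambda')+2\iota\big).$$
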